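# Nonparametric Regression in Time Series with Errors-in-Variables and a Noise-Free Frequency Band

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a regression function from a time series whose responses and covariates carry errors of unknown distribution. The covariate error has finite variance and no spectral mass in a known band, which contains a fraction $\gamma$ of the frequencies. The covariate is strictly exogenous, is independent of this error, and takes values in $[0,1]^d$, with conditional density given its past bounded below. For regression functions of Hölder order $s\le1$ we obtain, up to a power of $\log n$, the uniform rate
$$\exp\Big\{-s\Big(\frac{\log n}{d}\,\log\frac{1+\gamma}{1-\gamma}\Big)^{1/2}\Big\}.$$
For a band of low or of high frequencies we prove that this is the minimax rate, again up to a power of $\log n$. It remains so when the errors are Gaussian with known flat spectrum outside the band.

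**Keywords:** Deconvolution, unknown error distribution, spectral gap, minimax rate, logarithmic potential, uniform convergence.

## 1 Introduction

Let $\{(X_t,Y_t)\}$, $t\in\mathbb Z$, be a process in $[0,1]^d\times\mathbb R$ with regression function $m(x)=E(Y_t\mid X_t=x)$. We wish to estimate $m$ from
$$Z_t=Y_t+\eta_t,\qquad S_t=X_t+\epsilon_t,\qquad t=1,\dots,n,\tag{1}$$
when the laws of both noise processes are unknown. For example, $X_t$ may be a budget share whose recorded value suffers from a slowly drifting or seasonal error.

For linear $m$, time series offer a classical remedy, studied by [Hannan, 1963] and [Robinson, 1986]: one regresses only over a frequency band in which the noise is negligible. No error distribution, instrument or replicate is needed. The argument relies on linearity, since a filter does not commute with a nonlinear function.

The nonparametric literature uses deconvolution instead. With known independent normal errors the optimal rate is a power of $\log n$ ([Fan and Truong, 1993]), and for densities a compact support leaves the rate logarithmic ([Meister, 2007]). Faster rates hold for infinitely smooth targets ([Butucea and Tsybakov, 2008]). For unknown errors and independent data, see [Schennach and Hu, 2013] for identification and [Gassiat *et al.*, 2022] for deconvolution at logarithmic rates. Dependent data are treated in [Fan and Masry, 1992]. Our starting point is [Ioannides and Alevizos, n.d.], who propose a nonparametric treatment of the problem of Hannan and Robinson. They allow mixing errors, but require known marginal error laws, and they expect logarithmic rates in the supersmooth case.

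We ask whether the noise-free band is by itself enough for nonparametric regression, and at what rate. Let $\Gamma$ be a known open arc of $\mathbb R/2\pi\mathbb Z$ of length $2\pi\gamma$, $0<\gamma<1$. Write its complement as $[\lambda_0-\alpha_0,\lambda_0+\alpha_0]$, where $\alpha_0=\pi(1-\gamma)$. Suppose that
$$\epsilon_t=\zeta_t+\sigma\xi_t,$$
where $\zeta$ has no spectral mass in $\Gamma$. The main case is $\sigma=0$. The second term, with $\sigma$ known and $\xi$ exponentially integrable, allows a band that is only nearly free of noise. Put
$$\kappa_0=\log\frac{1+\gamma}{1-\gamma},\qquad h_n=\exp\big\{-\sqrt{\kappa_0\,d^{-1}\log n}\,\big\}.$$
Under the assumptions in the Appendix, we attain the rate $(h_n+\sigma)^s$ up to a power of $\log n$. If $\lambda_0\in\{0,\pi\}$, no estimator does better by more than such a power. The sequence $h_n$ decreases faster than every power of $\log n$ and more slowly than every power of $n$.

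The idea is as follows. Take a filter $(a_j)$ with $a_0=1$ that almost annihilates $\zeta$. Applied to $S$, it gives $X_t$ mixed with its neighbours. The filter $(ja_j)$ also almost annihilates $\zeta$, and it does not involve $X_t$. If its output is nearly maximal, the neighbours must be close to known endpoints of $[0,1]$ and can be subtracted. The data thus reveal rare times at which $X_t$ is known almost exactly.

To define the estimator, let $|\cdot|$ be the maximum norm, and let $C_1,C_2$ be large constants depending only on $\gamma$ and $d$. Put
$$T=\log(1/h_n)-C_2\log\log n,\qquad J=\lceil2T^5\rceil,\qquad a_j=q_j\cos(j\lambda_0),$$
with $q$ as constructed in Lemma 2.3. Divide the sample into $n_1=\lfloor n/(2J+1)\rfloor$ disjoint windows $\{t-J,\dots,t+J\}$, indexed by their centres $t$. Set
$$S_t^*=\max_{|j|\le J}|S_{t+j}|,\qquad \Theta=T^3+\frac2{n_1}\sum_tS_t^*,\qquad \Delta=T^{C_1}(\Theta e^{-T}+\sigma).$$
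A centre $t$ is *accepted* if
$$S_t^*\le\Theta\quad\text{and}\quad\sum_j(ja_j)^+-\sum_jja_jS_{t+j,k}\le2\Delta,\quad k=1,\dots,d.\tag{2}$$
For such $t$ define $\hat X_t$ by
$$\hat X_{t,k}=\sum_ja_jS_{t+j,k}-\sum_{j:\,ja_j>0}a_j .$$
Partition $[0,1]^d$ into cubes of side $1/\lceil e^T\rceil$. On a cube $I$, let $\hat m_n$ be the average of $Z_t$ over the accepted $t$ with $\operatorname{dist}(\hat X_t,I)\le4\Delta$. An empty average is $0$, and the result is truncated to $[-B,B]$, where $B$ bounds $|m|$.

Accuracy $e^{-T}$ is reached in a proportion of about $\exp\{-d\sum_j\log^+(e^T|a_j|)\}$ of the windows. The constant $\kappa_0$ comes from minimizing this sum, which we reduce to a problem for logarithmic potentials and solve explicitly.

Several tools have earlier sources. Recovery of a point of a cube from few linear measurements, when most coordinates are at their bounds, is studied in [Donoho and Tanner, 2010]. Lemma 2.4 is a quantitative form of an argument in [Borichev *et al.*, 2017], which goes back to Szegő. Potentials of measures with bounded density appear in [Rakhmanov, 1996], and weighted Fekete points in [Saff and Totik, 1997].

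No mixing condition is imposed. Indeed, a process with a spectral gap is linearly deterministic, so our setting differs from that of mixing errors. The estimator does require the band and the support to be known, and the results are asymptotic.

Section 2 contains the lemmas, and Section 3 states and proves Theorem 3.1. The assumptions are collected in the Appendix.

## 2 Some preliminary results

In this section $T$ is a sufficiently large real number. Throughout, $C$ denotes constants independent of $T$, $M$, $n$ and $\sigma$. We write $\hat p(\lambda)=\sum_jp_je^{ij\lambda}$.

On the circle $\mathbb R/M\mathbb Z$, with $M\ge3$ an integer, let $K(x)=-\log|2\sin(\pi x/M)|$. For a bounded function $\rho$ and a subset $A$ of $\mathbb Z_M=\mathbb Z/M\mathbb Z$, set
$$U^\rho(x)=\int K(x-y)\rho(y)\,dy,\qquad U_A(t)=\sum_{r\in A\setminus\{t\}}K(t-r),\quad t\in\mathbb Z_M .$$

**Lemma 2.1.** Suppose that $0\le\rho\le1$, that $\int\rho=\#A$, and that $|\#(A\cap I)-\int_I\rho|\le2$ for every arc $I$. Then $|U_A(t)-U^\rho(x)|\le C\log M$ for $|x-t|\le1$.

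**Proof:** Let $\tilde K=\min(K,\log M)$. Since $K(x)\le\log(M/(4|x|))$ for $|x|\le M/2$, we have $\int(K-\tilde K)\le1$ and $U_A(t)=\sum_{r\in A}\tilde K(t-r)+O(\log M)$. The total variation of $\tilde K$ is $O(\log M)$. Integration by parts therefore replaces the sum by $\int\tilde K(t-y)\rho(y)dy$ with error $O(\log M)$. Moving $t$ to $x$ costs at most the total variation. ■

Let $\Lambda$ and $\Lambda_{\mathbb R}$ be the operators on the circle and on the line that multiply $e^{i\lambda x}$ by $|\lambda|$. The Fourier series of $K$ shows that, if $\rho$ has mean $\alpha/\pi$, then $U^\rho$ has mean zero and
$$\Lambda U^\rho=\pi\rho-\alpha.\tag{3}$$
The quadratic form of $\Lambda$ is given by the classical Douglas formula
$$D(f,g)=\int f\Lambda g=\frac{\pi}{2M^2}\iint\frac{(f(x)-f(y))(g(x)-g(y))}{\sin^2(\pi(x-y)/M)}\,dx\,dy.\tag{4}$$

Let $M\ge T^3$, and let $\alpha$ lie in a fixed compact subset of $(0,\pi)$. Put
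$$\alpha'=2\pi-\alpha,\qquad\kappa=\log(\alpha'/\alpha),\qquad\nu=2T/\kappa.$$
If $\alpha=\alpha_0+O(1/T)$, then $T^2/\kappa=T^2/\kappa_0+O(T)$. For $\alpha\le u<v<\infty$ define
$$\omega_b(x)=\sqrt{(b^2-x^2)^+},\qquad H_{u,v}=\int_u^v\omega_{\nu/w}\,dw,\qquad W_*=\tfrac12H_{\alpha,\alpha'}.$$
The functions $H_{u,v}$ vanish for $|x|\ge\nu/\alpha$, and we also regard them as functions on the circle. The function $W_*$ is even and nonincreasing in $|x|$, with $W_*(0)=T$.

**Lemma 2.2.** (i) The function $\rho_*=(\alpha+\Lambda W_*)/\pi$ takes values in $(0,1]$ and has mean $\alpha/\pi$. Moreover, $U^{\rho_*}=W_*+O(1)$ and $\int\rho_*W_*\le T^2/\kappa$.

(ii) Let $0\le\rho\le1$ have mean $\alpha/\pi$, and let $c$ be such that $W=(U^\rho-c)^+$ has maximum $T$. Then $\int\rho W\ge T^2/\kappa-C$.

**Proof:** The harmonic extension of $\omega_b$ to the upper half-plane is $\operatorname{Im}(\sqrt{z^2-b^2}-z)$. Its normal derivative gives
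$$\Lambda_{\mathbb R}\omega_b(x)=1-|x|(x^2-b^2)^{-1/2}1_{\{|x|>b\}}.$$
Integrating in $w$,
$$\Lambda_{\mathbb R}H_{u,v}=g_v-g_u,\qquad g_u(x)=u-\sqrt{(u^2-\nu^2/x^2)^+}.$$
Here $0\le g_u(x)\le\min\{u,\nu^2/(ux^2)\}$, $g_u(x)=ug_1(ux)$, and $\int_{\mathbb R}g_u=\pi\nu$. On the circle, $\Lambda H_{u,v}=\bar g_v-\bar g_u$, where the bar denotes $M$-periodization. For $|x|\le M/2$ we have $0\le\bar g_u-g_u\le CT^2/M^2$. As $\Lambda_{\mathbb R}W_*\le0$ outside the support of $W_*$, it follows that
$$\Lambda_{\mathbb R}W_*-CT^2/M^2\le\Lambda W_*\le\Lambda_{\mathbb R}W_*,\qquad|x|\le M/2.\tag{5}$$

We have $\int\omega_b=\pi b^2/2$ and, by symmetry of $\Lambda_{\mathbb R}$, $\int\omega_b\Lambda_{\mathbb R}\omega_{b'}=\pi\min(b,b')^2/2$. Writing $\mu=\frac{\pi\nu^2}4(1-\alpha/\alpha')$, we obtain
$$\alpha\int W_*=\mu,\qquad(\pi-\alpha)\int H_{\alpha',v}\le\mu,\tag{6}$$
$$D(W_*,W_*)\le\frac{\pi\nu^2}4\int_\alpha^{\alpha'}\frac{w-\alpha}{w^2}\,dw=\frac{\pi T^2}\kappa-\mu.\tag{7}$$

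(i) Since $-\alpha\le g_{\alpha'}-g_\alpha\le\alpha'-\alpha$, (5) gives $0<\rho_*\le1$. The mean of $\Lambda W_*$ is zero. By (3), $U^{\rho_*}$ is $W_*$ minus its mean, which is $O(T^2/M)$. Finally, $\pi\int\rho_*W_*=\alpha\int W_*+D(W_*,W_*)\le\pi T^2/\kappa$.

(ii) After a rotation, $W(0)=T$. Write $U=U^\rho$. Let $F$ be smooth and convex with $0\le F'\le1$, and let $H=H_{\alpha',v}\ge0$. Convexity gives
$$(F(U(x))-F(U(y)))(H(x)-H(y))\le(U(x)-U(y))\big(F'(U(x))H(x)-F'(U(y))H(y)\big).$$
By (3) and (4), $\int F(U)\Lambda H\le\int(\pi\rho-\alpha)F'(U)H\le(\pi-\alpha)\int H$. Let $F$ tend uniformly to $(\cdot-c)^+$. By (6), $\int W(\bar g_v-\bar g_{\alpha'})\le\mu$. As $v\to\infty$, $g_v/(\pi\nu)$ is an approximate identity, and $W$ is continuous. Hence
$$\int W\bar g_{\alpha'}\ge\pi\nu T-\mu=2\pi T^2/\kappa-\mu .$$
By (4), $D(W,U)\ge D(W,W)\ge2D(W,W_*)-D(W_*,W_*)$. Therefore
$$\pi\int\rho W=\alpha\int W+D(W,U)\ge\int W(\alpha-\bar g_\alpha)+\int W\bar g_{\alpha'}-D(W_*,W_*).$$
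The first term on the right is at least $-CT^3/M\ge-C$, and (7) completes the proof. ■

Part (i) yields the filter.

**Lemma 2.3.** There is a real sequence $q$, depending only on $T$ and $\gamma$, with $q_0=1$, $|q_j|\le T^C$ and $q_j=0$ for $|j|>CT$, such that
$$\sum_j\log^+(e^T|q_j|)\le T^2/\kappa_0+CT\log T,\tag{8}$$
$$|\hat q(\lambda)|+|\hat q'(\lambda)|\le T^Ce^{-T}\quad\text{for }|\lambda|\le\alpha_0+1/T.\tag{9}$$

**Proof:** Let $M=\lceil T^3\rceil$. Let $N$ be the least even integer for which $\alpha_1=\pi(N-2)/M\ge\alpha_0+1/T$, and take $\alpha=\pi N/M$. With $F(x)=\int_{1/2}^x\rho_*$, put
$$A=\{r\in\{1,\dots,M\}:\ \lfloor F(r+\tfrac12)\rfloor>\lfloor F(r-\tfrac12)\rfloor\}.$$
Since $0<\rho_*\le1$ and $\int\rho_*=N$, this set has $N$ elements, contains $M\equiv0$, and satisfies the hypothesis of Lemma 2.1 with $\rho=\rho_*$. Represent its elements in $(-M/2,M/2]$, and define
$$z_r=e^{2\pi ir/M},\qquad Q_r=z_r^{N/2-1}\prod_{r'\in A\setminus\{r\}}(z_r-z_{r'})^{-1}.$$
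By Lagrange interpolation, $\sum_{r\in A}Q_rz_r^l=0$ for integers $|l|\le N/2-1$. By Lemmas 2.1 and 2.2(i),
$$\log|Q_r|=U_A(r)=W_*(r)+O(\log T).$$

Set $q_r=\operatorname{Re}(Q_r/Q_0)$ for $r\in A$ with $|r|\le\nu/\alpha$, and $q_r=0$ otherwise. Then $|q_r|\le T^Ce^{W_*(r)-T}$. As $W_*$ has total variation $2T$, we have $\sum_{r\in A}W_*(r)\le\int\rho_*W_*+CT$. This proves (8).

The identities for $Q_r$ also hold for $\operatorname{Re}(Q_r/Q_0)$, because the range of $l$ is symmetric. Each discarded coefficient is at most $T^Ce^{-T}$ in modulus. Thus $|\hat q|\le T^Ce^{-T}$ at the points $2\pi l/M$ of $[-\alpha_1,\alpha_1]$.

Videnskii's inequality ([Borwein and Erdélyi, 1995], Section 5.1, E.19) states that a trigonometric polynomial $f$ of large degree $b$ satisfies $\|f'\|\le Cb^2\|f\|$ in the supremum norm on $[-\alpha_1,\alpha_1]$, uniformly for $\alpha_1$ in compact subsets of $(0,\pi)$. In this norm, therefore, $\|\hat q\|\le T^Ce^{-T}+CT^2M^{-1}\|\hat q\|$. The last term can be absorbed on the left, and a second use of the inequality gives (9). ■

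The next two lemmas use the taper
$$\Phi(x)=\Big(\frac{\sin\vartheta x}{\vartheta x}\Big)^P,\qquad P=\lceil T^3\rceil+2,\qquad\vartheta=\frac1{2TP}.$$
It is the characteristic function of a density supported in $[-1/(2T),1/(2T)]$, and
$$|\Phi(x)|\le(\vartheta x)^{-2}\ \text{ for }x\ne0,\qquad|\Phi(x)|\le e^{-T^3}(\vartheta x)^{-2}\ \text{ for }|x|\ge T^5/2.\tag{10}$$

**Lemma 2.4.** Let $\zeta$ be a scalar process satisfying Assumption (A2)(ii), and let $p_j=q_j$ or $p_j=jq_j$. With $J=\lceil2T^5\rceil$,
$$\Big|\sum_jp_j\cos(j\lambda_0)\zeta_{t+j}\Big|\le T^Ce^{-T}\max_{|j|\le J}|\zeta_{t+j}|+R_t,\qquad ER_t^2\le BT^Ce^{-2T^3}.$$

**Proof:** The process $\tilde\zeta_t=e^{-it\lambda_0}\zeta_t$ has spectrum in $[-\alpha_0,\alpha_0]$, and the left side is at most $|\sum_jp_j\tilde\zeta_{t+j}|$. Let
$$c_j=\Phi(j)\,\frac{\sin((\alpha_0+1/(2T))j)}{\pi j}.$$
Then $0\le\hat c\le1$, $\hat c=1$ on $[-\alpha_0,\alpha_0]$, and $\hat c=0$ for $\alpha_0+1/T\le|\lambda|\le\pi$. Hence $\sum_jp_j\tilde\zeta_{t+j}=\sum_j(p*c)_j\tilde\zeta_{t+j}$ a.s. By (9), $|(p*c)_j|\le T^Ce^{-T}$ for all $j$. By (10), $\sum_{|j|>J}|(p*c)_j|\le T^Ce^{-T^3}$. Take $R_t$ to be the modulus of the part of the series with $|j|>J$. ■

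Part (ii) of Lemma 2.2 yields a converse. To recover $\zeta_0$ with accuracy $e^{-T}$, its neighbours must be known with a total logarithmic precision of about $T^2/\kappa_0$.

**Lemma 2.5.** Let $\lambda_0\in\{0,\pi\}$. Let $\zeta$ be a centred stationary Gaussian sequence of variance one, with spectral density zero on $\Gamma$ and constant elsewhere. Let $G_j$ be i.i.d. $N(0,1)$ and independent of $\zeta$. Let $M\in[T^5,T^5+2]$ be odd, and let $0\le w_j\le T^3$ for $j\ne0$. There is a constant $C_3$ such that, if
$$\sum_{0<|j|<M/2}\min(w_j,T)<T^2/\kappa_0-C_3T,\tag{11}$$
then
$$\operatorname{Var}(\zeta_0\mid\zeta_j+e^{-w_j}G_j,\ j\ne0)\ge T^{-C}e^{-2T}.$$

**Proof:** Replacing $\zeta_j$ by $(-1)^j\zeta_j$ if necessary, assume $\lambda_0=0$. Choose an integer $N$ with $\alpha=\pi N/M\in[\alpha_0-2/T,\alpha_0-1/T]$. Identify $\mathbb Z_M$ with $\{|j|<M/2\}$, and put $w_0=T+C_4\log M$ with $C_4$ large. Among the $N$-point subsets of $\mathbb Z_M$, let $A$ maximize
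$$\sum_{r\in A}w_r-\sum_{r,r'\in A,\ r<r'}K(r-r').$$
Exchanging $r\in A$ for $t\notin A$ gives
$$w_t-U_A(t)+K(t-r)\le w_r-U_A(r).\tag{12}$$

We claim that $0\in A$. Suppose not, and let $\rho$ be the indicator of $A+[-\frac12,\frac12]$. Apply (12) with $t=0$, together with $K\ge-\log2$ and Lemma 2.1. For $C_4$ large, this gives
$$U^\rho(x)\le w_r+U^\rho(0)-T\qquad\text{for }r\in A,\ |x-r|\le\tfrac12 .$$
So $W=(U^\rho-\max U^\rho+T)^+$ is at most $\min(w_r,T)$ for such $x$. Lemma 2.2(ii) gives $\sum_{r\in A}\min(w_r,T)\ge T^2/\kappa_0-CT$. For $C_3$ large this contradicts (11).

Now let
$$\ell(t)=\prod_{r\in A\setminus\{0\}}\frac{\sin(\pi(r-t)/M)}{\sin(\pi r/M)}.$$
Then $\ell(0)=1$, $\ell$ vanishes on $A\setminus\{0\}$, its frequencies lie in $[-\alpha,\alpha]$, and $|\ell|$ has period $M$. For $t\in\mathbb Z_M\setminus A$, (12) with $r=0$ gives
$$\log|\ell(t)|=U_A(0)-U_A(t)+K(t)\le w_0-w_t .$$
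In particular $|\ell|\le e^{w_0}$ on $\mathbb Z$. Put $v_t=\ell(t)\Phi(t)$. Then $v_0=1$, and $\hat v$ is supported in $[-\alpha_0,\alpha_0]$. By (10), $|v_t|\le e^{w_0-w_t}(\vartheta t)^{-2}$ for all $t\ne0$. Consequently
$$\sum_tv_t^2\le1+\sum_{t\ne0}e^{2w_t}v_t^2\le T^Ce^{2T}.$$

For any finitely supported real $p$ with $p_0=1$, write $1=\sum_jp_jv_j-\sum_{j\ne0}p_jv_j$. The Parseval identity and the Cauchy–Schwarz inequality give
$$1\le T^Ce^{2T}\Big(\frac1{2\alpha_0}\int_{-\alpha_0}^{\alpha_0}|\hat p|^2+\sum_{j\ne0}p_j^2e^{-2w_j}\Big).$$
The bracket is the variance of $\zeta_0+\sum_{j\ne0}p_j(\zeta_j+e^{-w_j}G_j)$. Its infimum over $p$ is the conditional variance. ■

The last lemma extracts a Gaussian component from a uniform variable.

**Lemma 2.6.** Let $L=\log n$, let $T\asymp\sqrt L$, and let $M$ be as in Lemma 2.5. For large $n$ there are random variables $X,V,w,G$ with the following properties, where $\delta=e^{-w}/(LM)$.

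(i) $X$ is uniform on $[0,1]$, $V\in[0,1]$, and $G$ is $N(0,1)$ and independent of $(V,w)$.

(ii) $0\le w\le T^3$ and $Ee^{\min(w,T)}\le1+CT/M$.

(iii) Outside an event of probability at most $CLn^{-4}$, we have $X=V+\delta G$, and either $|X-V|\le Ln^{-4}$ or both $X$ and $V$ are at distance at least $e^{-T-1}/M$ from $\frac12$.

**Proof:** Run a Brownian motion on $\mathbb R/\mathbb Z$ from the uniform distribution, and let $X$ be its position at time 1. Put $\delta_l=e^{-l}/(LM)$ for $l=0,\dots,\lceil T\rceil$. Stop at the first of the times $1-\delta_l^2$ at which the distance to $\{0,\frac12\}$ is at least $2L\delta_l$. If there is no such time, stop at $1-n^{-8}$. Let $V$ be the position at stopping, $\delta^2$ the remaining time, and $\delta G$ the remaining real increment. The Markov property gives (i).

We have $0\le w\le4L\le T^3$. The position at each fixed time is uniform, so $\Pr(w>l)\le8L\delta_l=8e^{-l}/M$ for $l\le\lceil T\rceil$. Summation gives (ii).

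For (iii), discard the event that $|G|>L$ or that $X$ is within $Ln^{-4}$ of $\{0,1\}$. If $\delta=\delta_l$, then $V$ and $V+\delta G$ lie in $[0,1]$ at distance at least $L\delta_l$ from $\{0,\frac12,1\}$. If $\delta=n^{-4}$, then $|\delta G|\le Ln^{-4}$. In both cases $X=V+\delta G$ without reduction modulo 1. ■

## 3 Main Result

Fix $d$, $\Gamma$ and the constants $s,p_0,\theta,B$ of the Appendix. For $0\le\sigma\le1$, let $\mathcal P_\sigma$ be the class of models (1) satisfying Assumptions (A1)–(A3).

### 3.1 Theorem

There is a constant $C$ such that the following statements hold for all large $n$, uniformly in $\sigma\in[0,1]$.

(i) The estimator of Section 1 satisfies
$$\sup_{\mathcal P_\sigma}E\sup_{x\in[0,1]^d}|\hat m_n(x)-m(x)|\le(\log n)^C(h_n+\sigma)^s .$$

(ii) If $\Gamma$ is centred at $0$ or at $\pi$, and $x_0=(\frac12,\dots,\frac12)$, then
$$\inf_{\tilde m_n}\sup_{\mathcal P_\sigma}E|\tilde m_n(x_0)-m(x_0)|\ge(\log n)^{-C}(h_n+\sigma)^s,$$
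where the infimum is over all estimators. This bound holds already in the following submodel: the $X_t$ are i.i.d. uniform, $\eta=0$, the $\xi_t$ are i.i.d. standard normal, and the coordinates of $\zeta$ are independent copies of the Gaussian sequence in Lemma 2.5.

**Proof of (i):** Write $L=\log n$, so that $T\asymp\sqrt L$. Let $\mathcal E$ be the event that $|\xi_t|\le2L$ for all $1\le t\le n$, and that the remainders in Lemma 2.4 are at most $e^{-T}$ for all centres, all coordinates and both filters. By Markov's inequality, $\Pr(\mathcal E^c)\le C/n$. With $\zeta_t^*=\max_{|j|\le J}|\zeta_{t+j}|$, we have on $\mathcal E$
$$|S_t^*-\zeta_t^*|\le1+2L\le T^3/3.\tag{13}$$

*Accepted centres are accurate.* Suppose that $\mathcal E$ holds and $S_t^*\le\Theta$. Then $\zeta_t^*\le2\Theta$. For $C_1$ large, Lemmas 2.3 and 2.4 give
$$\Big|\sum_ja_j\epsilon_{t+j}\Big|\le\Delta,\qquad\Big|\sum_jja_j\epsilon_{t+j}\Big|\le\Delta.\tag{14}$$
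Let $v_j=1_{\{ja_j>0\}}$. Because $0\le X_{t+j,k}\le1$,
$$\beta_{t,k}:=\sum_j(ja_j)^+-\sum_jja_jX_{t+j,k}=\sum_j|ja_j|\,|X_{t+j,k}-v_j| .$$
If $t$ is accepted, then $\beta_{t,k}\le3\Delta$ by (2) and (14). Hence
$$|\hat X_{t,k}-X_{t,k}|\le\sum_{j\ne0}|a_j|\,|X_{t+j,k}-v_j|+\Delta\le4\Delta.\tag{15}$$

*Many centres are accepted.* Call $t$ *quiet* if $\zeta_t^*$ is at most twice its average over the centres. At least half of the centres are quiet. By (13), on $\mathcal E$ they satisfy $S_t^*\le\Theta$.

Call $t$ a *success for the cube $I$* if $X_t\in I$ and
$$|X_{t+j,k}-v_j|\le\min(1,e^{-T}/|a_j|)$$
for all $k$ and all $j\ne0$ with $a_j\ne0$. A success has $\beta_{t,k}\le CT^2e^{-T}\le\Delta$. By (14) and (15), on $\mathcal E$ every quiet success for $I$ is accepted and enters the average for $I$.

A success restricts at most $CT$ of the $X_{t+j}$. By (A1) and (8), its probability given the values of $X$ before the window is at least
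$$\pi_n=p_0^{CT}(2e^T)^{-d}\exp\{-dT^2/\kappa_0-CT\log T\}.$$
The definition of $T$ gives $dT^2/\kappa_0\le L-(d/\kappa_0)C_2T\log L$. So for $C_2$ large,
$$N_0:=n_1\pi_n/4\ge e^{T\log T}.$$

The quiet centres are determined by $\zeta$, which is independent of $X$. Given $\zeta$, the number of quiet successes for $I$ therefore dominates a binomial variable with parameters $\lceil n_1/2\rceil$ and $\pi_n$. By Chernoff's inequality, it is below $N_0$ with probability at most $e^{-N_0/4}$. There are at most $(2e^T)^d$ cubes. Thus, with probability at least $1-C/n$, the event $\mathcal E$ holds and the number $N_I$ of terms in every average is at least $N_0$.

*The risk.* On this event, (15) shows that each $t$ used for $I$ has $|X_t-x|\le9\Delta$ for all $x\in I$. Hence
$$\sup_x|\hat m_n(x)-m(x)|\le B(9\Delta)^s+\max_I|\bar e_I|1_{\{N_I\ge N_0\}},$$
where $\bar e_I$ is the corresponding average of $e_t=Z_t-m(X_t)$. The index sets are functions of $(X,\epsilon)$, so (A3)(ii) gives $E(\bar e_I^2\mid X,\epsilon)\le CN_I^{-\theta}$. The maximum therefore has expectation at most $(C(2e^T)^dN_0^{-\theta})^{1/2}\le e^{-T}$.

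By (A2), $E\Theta\le T^C$, and so $E\Delta^s\le T^C(e^{-T}+\sigma)^s$. The exceptional event contributes at most $C/n$, because of the truncation. Since $e^{-T}=L^{C_2}h_n$, statement (i) follows.

**Proof of (ii):** In the stated submodel, take the pairs $(X_t,Y_t)$ i.i.d. with $Y_t=\pm1$. Take $\{(X_t,Y_t)\}$, $\zeta$ and $\xi$ independent of each other.

*The two regression functions.* For $0<h\le1$, let $R=2\lceil L\rceil$, $b=h/(R+1)$ and $\chi(x)=(1-2|x|)^+$. Define
$$\psi(x)=2^{-R}\sum_{l=0}^R(-1)^l\binom Rl\chi\Big(\frac{x-1/2}b+\frac R2-l\Big),\qquad m_1(x)=\frac{b^s}{2d}\prod_{k=1}^d\psi(x_k).$$
The function $\psi$ is bounded by 1, has Lipschitz constant at most $2/b$, and vanishes for $|x-\frac12|\ge h/2$. So $m_0=0$ and $m_1$ both give models in $\mathcal P_\sigma$. Since $|\psi(\frac12)|\ge1/(R+1)$, we have $|m_1(x_0)|\ge L^{-C}h^s$.

Let $\varphi_\tau$ be the $N(0,\tau^2)$ density. The function $\psi$ is an $R$th difference with step $b$, and $\|\varphi_\tau^{(R)}\|_1\le\tau^{-R}\sqrt{R!}$. Therefore
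$$\|\psi*\varphi_\tau\|_1\le\Big(\frac b{2\tau}\Big)^R\sqrt{R!}\le n^{-2}\qquad\text{for }\tau\ge h.\tag{16}$$
For every $\tau$ this norm is at most 1.

By Le Cam's two-point bound ([Tsybakov, 2009], Chapter 2), the minimax risk is at least $\frac14|m_1(x_0)|(1-\mathrm{TV})$, where TV is the total variation distance between the two laws of the data. It thus suffices to prove $\mathrm{TV}\to0$ for $h=\sigma$, when $\sigma>0$, and also for some $h\ge L^{-C}h_n$.

*The case $h=\sigma$.* Reveal $\zeta$. The pairs $(X_t+\sigma\xi_t,Y_t)$ are i.i.d., and (16) gives $\mathrm{TV}\le n\cdot n^{-2}$.

*The case $h\ge L^{-C}h_n$.* Adding independent noise cannot increase TV, so assume $\sigma=0$. Now put
$$T=\log(1/h_n)+C_5,\qquad h=T^{-C_6}e^{-T},$$
with $C_5,C_6$ large. Take $M$ as in Lemma 2.5, so that $h\le e^{-T-1}/M$. Let $P_t$ be the law of the data when $Y_u$ has conditional mean $m_1(X_u)$ for $u\le t$ and $0$ for $u>t$. We must bound $\mathrm{TV}(P_0,P_n)$, and we do so one step at a time.

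Fix $t$. Realize the $X_{u,k}$, $u\ne t$, through independent copies of Lemma 2.6. For $u\ne t$, replace $S_{u,k}$ by
$$V_{u,k}+\delta_{u,k}G_{u,k}+\zeta_{u,k},$$
and replace $X_u$ by $V_u$ in the conditional mean of $Y_u$. Outside the exceptional events of Lemma 2.6(iii), $S_u$ is unchanged, and either $m_1(X_u)=m_1(V_u)=0$ or $|X_u-V_u|\le Ln^{-4}$. The Lipschitz constant of $m_1$ is at most $n$. Hence the replacements move each of $P_{t-1}$ and $P_t$ by at most $CLn^{-2}$ in total variation.

In the modified models, reveal all $(V_u,w_u)$ with $u\ne t$. Condition on these and on the observations at times $u\ne t$. These variables have the same joint law in both models. Given the $V_u$, the responses $Y_u$, $u\ne t$, are independent of everything else. Conditionally, $X_t$ is therefore uniform, and $\zeta_t$ is independent of $(X_t,Y_t)$ and has independent normal coordinates. The variance $\tau_k^2$ of its $k$th coordinate is a function of $(w_{u,k})_{u\ne t}$ alone. The total variation distance between the two conditional laws of $(S_t,Y_t)$ is
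$$\frac{b^s}{4d}\prod_{k=1}^d\|\psi*\varphi_{\tau_k}\|_1\le n^{-2}+1_{\{\max_k\tau_k<h\}},$$
by (16).

Dividing the standard deviations $e^{-w_j}$ in Lemma 2.5 by $LM\le T^C$ reduces the conditional variance by at most the factor $(LM)^2$. Omitting the times outside $\{1,\dots,n\}$ can only increase it. For $C_6$ large, it follows that $\tau_k\ge h$ whenever $(w_{t+j,k})_{j\ne0}$ satisfies (11). By Lemma 2.6(ii) and Markov's inequality,
$$\Pr(\tau_k<h)\le(1+CT/M)^Me^{-T^2/\kappa_0+C_3T}\le e^{-T^2/\kappa_0+CT},$$
with $C$ independent of $C_5$. The $\tau_k$ are independent. So for $C_5$ large,
$$\Pr(\max_k\tau_k<h)\le e^{-dT^2/\kappa_0+CT}\le n^{-1}e^{-T}.$$
Summing over $t$ gives $\mathrm{TV}(P_0,P_n)\le CL/n+e^{-T}\to0$. ■

**Remark 3.2 (Strong consistency).** Let $\sigma=0$, and compute the estimator from the first $2^{\lfloor\log_2n\rfloor}$ observations. Apply (i), Markov's inequality and the Borel–Cantelli lemma along $n=2^l$. Since $h_{n/2}\asymp h_n$, this gives
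$$\sup_x|\hat m_n(x)-m(x)|=O\big((\log n)^{C+2}h_n^s\big),\quad\text{a.s.}$$
In particular, $m$ is identified in $\mathcal P_0$.

**Remark 3.3 (Seasonal errors).** Let $\Gamma$ be centred at $\pi$, let $p$ be a fixed period, and replace $\Gamma$ in (A2) by $\{\lambda:p\lambda\in\Gamma\}$. The spectrum of $\zeta$ then lies in $p$ equal bands around the seasonal frequencies $2\pi l/p$, which together contain a fraction $1-\gamma$ of the frequencies. Both bounds remain valid with the same $h_n$. For the upper bound, apply the estimator to the times in $p\mathbb Z$ and note that $h_{n/p}\asymp h_n$. For the lower bound, Gaussian noise with flat spectrum on these bands splits into $p$ independent copies of the noise used above. The bound on TV is therefore multiplied by at most $p$.

## 4 Appendix

The following assumptions define $\mathcal P_\sigma$. The constants satisfy $0<s\le1$, $0<p_0\le1$, $0<\theta<1$ and $B\ge3$.

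**Assumption (A1)**

For every $t$, $X_t\in[0,1]^d$. For every Borel set $A\subset[0,1]^d$,
$$\Pr(X_t\in A\mid X_u,\ u<t)\ge p_0\operatorname{Leb}(A),\quad\text{a.s.}$$
This covers i.i.d. covariates with density at least $p_0$, and Markov chains with transition density at least $p_0$.

**Assumption (A2)**

(i) $\epsilon_t=\zeta_t+\sigma\xi_t$, and the processes $\zeta$ and $X$ are independent.

(ii) For each coordinate $k$, $E\zeta_{t,k}\zeta_{u,k}=\int e^{i(t-u)\lambda}F_k(d\lambda)$, where the measure $F_k$ has total mass at most $B$ and $F_k(\Gamma)=0$.

(iii) $E\exp|\xi_{t,k}|\le B$ for all $t$ and $k$.

**Assumption (A3)**

(i) $|m(x)|\le B$ and $|m(x)-m(y)|\le B|x-y|^s$ on $[0,1]^d$.

(ii) The residuals $e_t=Z_t-m(X_t)$ satisfy, for all $t$ and $u$,
$$|E(e_te_u\mid X,\epsilon)|\le B(1+|t-u|)^{-\theta},\quad\text{a.s.},$$
where the conditioning is on the entire processes.

Condition (A3)(ii) is the strict exogeneity referred to in the abstract. It holds if the sum of the regression error and $\eta_t$ is centred, is independent of $(X,\epsilon)$, and has covariances obeying this bound. Long memory is allowed.

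## References

[Borichev *et al.*, 2017] A. Borichev, M. Sodin, and B. Weiss. Spectra of stationary processes on $\mathbb Z$. arXiv:1701.03407, 2017.

[Borwein and Erdélyi, 1995] P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities.* Springer, New York, 1995.

[Butucea and Tsybakov, 2008] C. Butucea and A.B. Tsybakov. Sharp optimality in density deconvolution with dominating bias, I. *Theory Probab. Appl.*, pages 24–39, 2008.

[Donoho and Tanner, 2010] D.L. Donoho and J. Tanner. Counting the faces of randomly-projected hypercubes and orthants, with applications. *Discrete Comput. Geom.*, pages 522–541, 2010.

[Fan and Masry, 1992] J. Fan and E. Masry. Multivariate regression estimation with errors-in-variables. *J. Multivariate Anal.*, pages 237–271, 1992.

[Fan and Truong, 1993] J. Fan and Y.K. Truong. Nonparametric regression with errors in variables. *Ann. Statist.*, pages 1900–1925, 1993.

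[Gassiat *et al.*, 2022] E. Gassiat, S. Le Corff, and L. Lehéricy. Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.*, pages 303–323, 2022.

[Hannan, 1963] E.J. Hannan. Regression for time series with errors of measurement. *Biometrika*, pages 293–302, 1963.

[Ioannides and Alevizos, n.d.] D. Ioannides and P. Alevizos. Nonparametric regression in time series with errors-in-variables. Undated.

[Meister, 2007] A. Meister. Deconvolving compactly supported densities. *Math. Methods Statist.*, pages 63–76, 2007.

[Rakhmanov, 1996] E.A. Rakhmanov. Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable. *Sb. Math.*, pages 1213–1228, 1996.

[Robinson, 1986] P.M. Robinson. On the errors-in-variables problem for time series. *J. Multivariate Anal.*, pages 240–250, 1986.

[Saff and Totik, 1997] E.B. Saff and V. Totik. *Logarithmic Potentials with External Fields.* Springer, Berlin, 1997.

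[Schennach and Hu, 2013] S.M. Schennach and Y. Hu. Nonparametric identification and semiparametric estimation of classical measurement error models without side information. *J. Amer. Statist. Assoc.*, pages 177–186, 2013.

[Tsybakov, 2009] A.B. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, New York, 2009.
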